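# Convolutional Analysis Operator Learning: Necessary and Sufficient Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional analysis operator learning (CAOL) fits $K$ filters of size $R$ to $L$ images of $N$ pixels. Existing theory either treats one filter update or requires a sample size that grows with all $RK$ filter coefficients. This paper determines the minimax sample complexity of the full CAOL problem, up to logarithmic factors, in two settings. For arbitrary bounded images, relative excess risk $\epsilon$ requires about $R/\epsilon^2$ *images*. For locally dependent Gaussian scale mixtures, including Bernoulli–Gaussian convolutional sparse models, it requires about $\kappa R/\epsilon^2$ *pixels* when dependence extends over a few filter widths, where $\kappa$ is a peak-to-average power ratio. Neither rate depends on $K$. The upper bounds are uniform over filter banks and thresholds, so they cover every iterate of an algorithm that reuses its data.

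## I. Introduction

Convolutional analysis operator learning trains a tight frame of sparsifying filters on whole images [2], [3]. Its small memory footprint makes large training sets practical, which raises the question of how large they need to be. Chun, Hong, Adcock, and Fessler [1] studied this question for a single filter update, modeling the sparse codes as ideal codes plus a mismatch. Their probabilistic bounds need mismatches that are independent across images, which is not guaranteed once data are reused. Their high probability bound also has a floor that additional data do not lower.

This paper answers the question for the learning problem itself. Our first result gives the minimax rate for bounded images: it is governed by the size of *one* filter, however many filters are learned. (See Theorem 1.) Our second and principal result shows when image size also helps. For a broad class of sparse image models, the required number of pixels is nearly linear in $R$, whereas parameter counting on independent patches asks for order $R^2K$. (See Theorem 2.) In this regime a filter bank can generalize from fewer pixels than it has coefficients. Both theorems have lower bounds valid for every estimator. We also deduce a bound on the filter update that allows data reuse and has no floor. (See Corollary 3.)

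## II. Backgrounds and Preliminaries

### A. CAOL with orthogonality constraints

Let $x_1,\dots,x_L\in\mathbb R^N$ be i.i.d. images and let $R\le N$. With $\Pi$ the circular shift, put $\Psi_l=[\Pi^0x_l,\dots,\Pi^{R-1}x_l]$. Then $d\circledast x_l=\Psi_ld$, and the rows of $\Psi_l$ are the *patches* of $x_l$. Our upper bounds use only that shifts are permutations and that a patch has $R$ distinct pixels, so they also hold for multidimensional convolution.

Call $D=[d_1,\dots,d_K]\in\mathbb R^{R\times K}$ *feasible* if $DD^T=I/R$. Writing $M=LN$, CAOL minimizes over feasible $D$ the per-pixel cost

$$
\begin{aligned}
\hat F(D)&=\frac1M\sum_{l,k}\min_{z}\big\{\|\Psi_ld_k-z\|_2^2+\alpha\|z\|_0\big\}\\
&=\frac1M\sum_{l,k,n}\min\{(\Psi_ld_k)_n^2,\alpha\}.
\end{aligned}\tag{P0}
$$

We also use the convex *gain* $\hat G(D)=\frac1M\sum_{l,k,n}((\Psi_ld_k)_n^2-\alpha)_+$. For feasible $D$,

$$
\hat F(D)+\hat G(D)=\frac1M\sum_l\|x_l\|_2^2, \tag{1}
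$$

and "$\le$" holds if $DD^T\preceq I/R$.

### B. Generalization gap and excess risk

Let $F=\mathbb E\hat F$ and $G=\mathbb E\hat G$. Define the generalization gap

$$
\Delta=\sup\big\{|\hat F(D)-F(D)|:\ K\ge1,\ \alpha>0,\ DD^T\preceq I/R\big\}.
$$

For fixed $K$ and $\alpha$, the excess risk of a feasible $D$ is $\mathcal E(D)=F(D)-\min F=\max G-G(D)$, with extrema over feasible matrices. A solution of (P0) has $\mathcal E\le2\Delta$. An approximate solution has excess risk at most $2\Delta$ plus its optimization error. An *estimator* is any possibly randomized map from training sets to feasible matrices.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, $c$ is an absolute constant that may change between occurrences, and $g$ is a standard Gaussian scalar or vector.

## III. Main Results: Sample Complexity of CAOL

Our first theorem assumes only bounded energy. By (1), the parameter $\nu$ is the natural scale of the cost.

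**Theorem 1.** *Consider image distributions with $\|x_l\|^2\le\nu N$ almost surely.*

*(a) Every such distribution satisfies*

$$
\mathbb E\Delta\le c\,\nu\sqrt{\frac{R\log(2RL)}{L}}.
$$

*(b) Let $R\ge6$ be an even divisor of $N$ and let $\alpha=0.9\nu$. For every $K\ge R$ and every estimator $\hat D$, some such distribution has*

$$
\mathbb E\,\mathcal E(\hat D)\ge c^{-1}\nu\min\{1,\sqrt{R/L}\}.
$$

Thus neither adding filters nor tuning $\alpha$ on the training set worsens the rate. In the worst case, however, larger images do not help. The distributions in (b) have patch covariance at most $2\nu I$, so a bound on second-order statistics cannot remove this obstacle.

To benefit from image size, we turn to Gaussian scale mixtures, a standard model of natural images [10].

**Definition.** The images form a *local scale mixture* with parameters $(\nu,\kappa,m)$, where $\kappa\ge1$ and $R\le m\le N$, if the following hold.

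1. There are random matrices $\Sigma_l$ such that the pairs $(x_l,\Sigma_l)$ are i.i.d. and $x_l\sim\mathcal N(0,\Sigma_l)$ given $\Sigma_l$.
2. We have $\mathbb E\operatorname{tr}\Sigma_l\le\nu N$ and $\mathbb E\max_l\|\Sigma_l\|\le\kappa\nu$.
3. The $N$ patch positions split into at most $m$ fixed classes. Within each class, the patches are independent given $\Sigma_l$, and their conditional covariance matrices are mutually independent.

No stationarity, noise floor, or set of true filters is assumed. The main example is the convolutional sparse model

$$
x=\sum_jh_j\circledast(s_j\odot g_j).
$$

Here the $h_j\in\mathbb R^R$ are any number of arbitrary kernels, the $g_j$ are independent Gaussian vectors, and the masks $s_j$ have independent entries in $[0,1]$, independent of the $g_j$. Patches at distance at least $2R$ share no coefficient, so one can take $m=\min\{4R,N\}$. The matrix Chernoff bound [11, Thm. 5.1.1] gives

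$$
\mathbb E\max_l\|\Sigma_l\|\le2\|\operatorname{Cov}(x)\|+\max_j\|h_j\|^2\log M.
$$

**Theorem 2.** *Consider local scale mixtures with parameters $(\nu,\kappa,m)$.*

*(a) Every such distribution satisfies*

$$
\mathbb E\Delta\le c\,\nu\sqrt{\frac{\kappa m}{LN}}\,\log^c(2LN).
$$

*(b) Let $R$ be even, let $3R$ divide $m$, and let $m$ divide $N$. Put $\alpha=\alpha_0\kappa\nu/R$ for a suitable absolute constant $\alpha_0$. For every $K\ge R$ and every estimator $\hat D$, some such distribution has*

$$
\mathbb E\,\mathcal E(\hat D)\ge c^{-1}\nu\min\Big\{1,\sqrt{\frac{\kappa m}{LN}}\Big\}.
$$

When $m$ is of order $R$, about $\kappa R/\epsilon^2$ pixels are therefore necessary and sufficient for excess risk $\epsilon\nu$. They may all come from one image. The lower bound uses only two candidate distributions, so learning an entire filter bank costs no more, up to logarithms, than one binary decision about the data.

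We now return to the filter update studied in [1]. Given a feasible $D$, let $Z_l(D)$ keep the entries of $\Psi_lD$ whose squares exceed $\alpha$ and set the others to zero. Put

$$
\hat A(D)=\frac1M\sum_l\Psi_l^TZ_l(D),\qquad A(D)=\mathbb E\hat A(D),\qquad\bar\Lambda=\frac1N\mathbb E\Psi_1^T\Psi_1 .
$$

The updated filters $D^\star$ minimize $\sum_l\|\Psi_lD'-Z_l(D)\|_F^2$ over feasible $D'$. Equivalently, they maximize $\langle\hat A(D),D'\rangle$. Let $D^\infty$ be the infinite-data update, which maximizes $\langle A(D),D'\rangle$.

**Corollary 3.** *For a local scale mixture, simultaneously for all $K$, all $\alpha$, and all feasible $D$ such that $A(D)$ has full row rank,*

$$
\|D^\star-D^\infty\|_F^2\le\frac{160\,\|\bar\Lambda\|\,\Delta}{R\,\sigma_{\min}^2(A(D))},
$$

*where $\sigma_{\min}$ is the $R$th singular value.*

The current iterate $D$ may depend on the training data in any way. If $D$ minimizes $F$, convexity of $G$ gives $D^\infty=D$. The error with respect to these optimal filters then vanishes with $\Delta$, even when the thresholding residuals are correlated with the images.

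These results are statistical: they do not assert that alternating minimization solves (P0) globally. We have not optimized the logarithmic powers, and we do not claim that Corollary 3 is sharp.

## IV. Related Works

Besides [1], the closest work is that of Seibert et al. [4]. For $K$ unit-norm analysis filters, a 1-Lipschitz cost, and $n$ independent patches in the unit ball, they obtain a gap of order $K\sqrt{R/n}$. Covering arguments for dictionaries give order $\sqrt{RK\log n/n}$ [5], [6], and the dimension-free bounds of [7] grow with $K$. Díaz et al. [8] study estimation of an orthogonal frame from independent vectors under local regularity assumptions. Singh et al. [9] treat convolutional data but bound the error of reconstructing the observed signal.

Uniform bounds for *quadratic* functions of random convolutions follow from the chaos inequality of Krahmer, Mendelson, and Rauhut [12]. Uniform $\ell^1$ concentration for a double circulant ensemble appears in [13]. Theorem 2 requires a nonsmooth cost and response variances that vary across pixels and may vanish.

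Several ingredients are borrowed. Comparing Lipschitz functions of squared responses with a random matrix series is also used by Boedihardjo [14]. Revealing a random vector in low-rank stages is in the spirit of Eldan's localization [15], and our reweighting is inspired by the Lewis weight iteration of Cohen and Peng [16]. The variance covering in Lemma 5 adapts the matrix multiplicative weights argument of Aaronson et al. [17]. Theorem 1(b) follows the hypercube strategy used for vector quantization in [18]. Corollary 3 uses the familiar passage from function values to subgradients; see [19].

## V. Proof of Theorem 1

### A. Upper bound

The following lemma is used in both theorems. Let $\varepsilon_i$ be independent uniform signs.

**Lemma 4.** *Let $A_1,\dots,A_n\succeq0$ be $R\times R$ matrices and let $\beta_i>0$. Put $a=\max_i\|A_i\|$ and $b=R^{-1}\sum_i\operatorname{tr}A_i$. With the supremum as in the definition of $\Delta$,*

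$$
\mathbb E\sup\Big|\sum_i\varepsilon_i\sum_k\min\{d_k^TA_id_k,\alpha\beta_i\}\Big|\le c\sqrt{ab\log(2Rn)}.
$$

*Proof.* Assume $b>0$, and note that $a\le Rb$ and $b\le na$. Put $Y=I+b^{-1}\sum_iA_i$ and $\tilde A_i=Y^{-1/2}A_iY^{-1/2}$. Then $\operatorname{tr}Y=2R$, $\|\tilde A_i\|\le a$, and $\sum_i\tilde A_i^2\preceq abI$.

For each nonzero filter write $Y^{1/2}d_k=r_ku_k$, where $\frac12<\|u_k\|\le1$ and $\alpha/r_k^2$ is an integer power of $4$. Then $\sum_kr_k^2\le4\operatorname{tr}(YDD^T)\le8$. Hence the supremum is at most $8\sup_{j\in\mathbb Z}\zeta_j$, where

$$
\zeta_j=\sup_{\|u\|\le1}\Big|\sum_i\varepsilon_i\min\{u^T\tilde A_iu,4^j\beta_i\}\Big|.
$$

Clip each threshold $4^j\beta_i$ to $[\sqrt{ab}/n,\,a]$. This changes $\zeta_j$ by at most $\sqrt{ab}$. Each clipped threshold is monotone in $j$ and takes at most $3+\log_4(n\sqrt R)$ values. Thus at most $(2Rn)^c$ distinct variables $\zeta_j$ remain.

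The maps $t\mapsto\min\{t,\beta\}$ are contractions fixing zero. The contraction principle [20, Thm. 4.12] and the moment generating function bound for matrix series [11, Ch. 4] give, for $t>0$,

$$
\mathbb Ee^{t\zeta_j/2}\le\mathbb Ee^{t\|\sum_i\varepsilon_i\tilde A_i\|}\le2Re^{t^2ab/2}.
$$

Summing over the distinct variables and optimizing $t$ proves the lemma. ∎

To prove (a), symmetrize over images and condition on them. Zero images contribute nothing. From each other image draw one patch $y_l$, with probability $p_l$ proportional to its squared norm. Then

$$
\sum_n\min\{(\Psi_ld)_n^2,\alpha\}=\mathbb E_{y_l}\min\{d^TA_ld,\alpha/p_l\},\qquad A_l=y_ly_l^T/p_l .
$$

Moreover, $\|A_l\|=\operatorname{tr}A_l=R\|x_l\|^2\le R\nu N$. Move the expectation over patches outside the supremum by Jensen's inequality. Lemma 4 applies with $ab\le RL\nu^2N^2$, and division by $LN$ gives (a).

### B. Lower bound

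We use the standard two-point inequality. Suppose that two laws of the data have Kullback–Leibler divergence at most $1/2$, and that nonnegative losses satisfy $\mathcal E_++\mathcal E_-\ge e$ pointwise. By Pinsker's inequality, every estimator has

$$
\mathbb E_+\mathcal E_+(\hat D)+\mathbb E_-\mathcal E_-(\hat D)\ge e/2. \tag{2}
$$

Scale so that $\nu=1$. Let $J=\lceil R/4\rceil-1\ge R/8$ and $\omega_j=2\pi j/R$ for $1\le j\le J$. Define real-linear maps $T_j:\mathbb C^2\to\mathbb R^R$ by

$$
(T_jz)_r=\tfrac2{\sqrt R}\operatorname{Re}\big(z_{r\bmod2}\,e^{\mathrm i\omega_jr}\big),\qquad0\le r<R.
$$

Summing separately over even and odd $r$ shows that they are isometries with mutually orthogonal ranges. Consider the bases $\mathcal B_0=\{(1,0),(0,1)\}$ and $\mathcal B_1=\{(1,\pm1)/\sqrt2\}$.

Given $s\in\{\pm1\}^J$ and $0<\epsilon\le1/8$, generate an image as follows. Draw $j$ uniformly, and draw a type $t\in\{0,1\}$ with $\mathbb P(t=1)=\frac12+\epsilon s_j$. Draw $b\in\mathcal B_t$ and a phase $\Theta$ uniformly. Extend $\sqrt R\,T_j(e^{\mathrm i\Theta}b)$ periodically to length $N$, so that $\|x\|^2=N$. A shift acts by $(z_0,z_1)\mapsto e^{\mathrm i\omega_j}(z_1,z_0)$. Hence all patches have the same law given $(j,t)$.

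Let $\Gamma(v)=\mathbb E(v\cos^2\Theta-0.9)_+$, which is convex with $\Gamma(0)=0$. For feasible $D$, the vectors $e_{kj}=\sqrt R\,T_j^*d_k$ satisfy $\|e_{kj}\|\le1$ and $\sum_k\|e_{kj}\|^2=4$. The gain given $(j,t)$ is

$$
G_{jt}=\frac12\sum_k\sum_{b\in\mathcal B_t}\Gamma(|\langle e_{kj},b\rangle|^2).
$$

If $\|e\|\le1$, $b\in\mathcal B_0$, and $b'\in\mathcal B_1$, then $|\langle e,b\rangle|^2+|\langle e,b'\rangle|^2\le1+2^{-1/2}<1.8$. Each $e_{kj}$ therefore contributes to at most one type. Since $\Gamma(v)\le v\Gamma(1)$ on $[0,1]$,

$$
G_{j0}+G_{j1}\le2\Gamma(1).
$$

The four filters $T_jb/\sqrt R$ and $T_j(\mathrm ib)/\sqrt R$, for $b\in\mathcal B_t$, attain $G_{jt}=2\Gamma(1)$. We may choose $t$ separately for each $j$ and complete these filters to a feasible $D$, padding with zero filters. Consequently $\mathcal E=J^{-1}\sum_j\mathcal E_j(s_j)$, where

$$
\mathcal E_j(\pm1)=(1+2\epsilon)\Gamma(1)-(\tfrac12\mp\epsilon)G_{j0}-(\tfrac12\pm\epsilon)G_{j1}\ge0 .
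$$

In particular, $\mathcal E_j(1)+\mathcal E_j(-1)\ge4\epsilon\Gamma(1)$.

The data depend on $s$ only through the labels $(j,t)$, so flipping one $s_j$ gives divergence at most $cL\epsilon^2/J$. Take $\epsilon$ to be a small constant times $\min\{1,\sqrt{J/L}\}$. Applying (2) to each coordinate and averaging over $s$ proves (b).

## VI. Proof of Theorem 2

Stack the images into $x\in\mathbb R^M$ and put $C=\operatorname{diag}(\Sigma_1,\dots,\Sigma_L)$. Let $P_n$ extract the $n$th patch, and put $C_n=P_nCP_n^T$. For filters $u,v$, write $U,V$ for their $M\times M$ convolution matrices, so that $(Ux)_n=u^TP_nx$. Then $\|U\|\le\sqrt R\|u\|$ and $\sum_n\operatorname{tr}C_n=R\operatorname{tr}C$.

We write $a\lesssim b$ for $a\le cb\log^c(2M)$. When this notation occurs in a hypothesis, the constant in the conclusion depends only on the constant in that hypothesis.

In Subsections A–D we condition on $C$ and scale it so that $C\preceq I$. For $0\preceq S\preceq I$, define $\sigma_n(u,S)=(USU^T)_{nn}^{1/2}\le\|u\|$. Responses in one class are uncorrelated, so Cauchy–Schwarz over the classes gives

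$$
UCU^T\preceq m\operatorname{diag}\big(\sigma_n^2(u,C)\big). \tag{3}
$$

Fix a $1/M$-net $\mathcal U$ of the unit ball of $\mathbb R^R$ with $\log|\mathcal U|\lesssim R$. A direct union bound over $\mathcal U$ loses a factor $\sqrt R$, because $\|U\|$ can equal $\sqrt R$. We instead reveal $x$ in stages. Strongly correlated components are revealed first, using only a coarse description of the filter.

We repeatedly use Gaussian concentration in the form $\|f(g)-\mathbb Ef(g)\|_{L^q}\le c\sqrt q\operatorname{Lip}(f)$ for $q\ge1$.

### A. Coarse descriptions of a filter

**Lemma 5.** *For every $\epsilon>0$, the unit ball has partitions into $n_1$ and $n_2$ cells with the following properties.*

*(a) $\log n_1\lesssim R/\epsilon^2$, and $\|U-V\|\le\epsilon$ within each cell.*

*(b) For a given $0\preceq S\preceq I$, $\log n_2\lesssim1/\epsilon^2$, and $\max_n|\sigma_n(u,S)-\sigma_n(v,S)|\le\epsilon$ within each cell.*

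*Proof.* The dual Sudakov inequality [20, §3.3] bounds the logarithm of the $\epsilon$-covering number of the Euclidean ball, in any norm $\|\cdot\|_*$, by $c(\mathbb E\|g\|_*/\epsilon)^2$. The convolution matrix of $g$ is a Gaussian series of $R$ permutation matrices. Its expected norm is at most $\sqrt{2R\log(2M)}$ [11, Thm. 4.1.1]. This gives (a).

For (b), append a coordinate to $u$ to obtain a unit vector $\hat u$, and put $S_n=P_nSP_n^T\oplus0$. Abbreviate $\sigma_n=\sigma_n(u,S)$. Start with the matrix $H=0$, and let $\beta_n=\operatorname{tr}(e^HS_n)/\operatorname{tr}e^H$. While some $n$ has $|\sigma_n-\sqrt{\beta_n}|>\epsilon$, take the first such $n$ and replace $H$ by $H+tS_n$, where

$$
t=\operatorname{sign}(\sigma_n^2-\beta_n)\,\frac{\epsilon}{2\max\{\sqrt{\beta_n},\epsilon\}}.
$$

The potential $\log\operatorname{tr}e^H-\hat u^TH\hat u$ is nonnegative and starts at $\log(R+1)$. By the Golden–Thompson inequality and $e^{tS_n}\preceq I+(t+t^2)S_n$, its increment in each step is at most

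$$
t(\beta_n-\sigma_n^2)+t^2\beta_n\le-\epsilon^2/2+\epsilon^2/4.
$$

So there are at most $4\log(R+1)/\epsilon^2$ steps. The sequence of indices and signs determines $H$, and each step has $2M$ possibilities. Group filters by this sequence. Within a group, the $\sigma_n$ differ by at most $2\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

A *selection at scale $\theta$* is a map $u\mapsto\mathcal I(u)\subseteq\{1,\dots,M\}$ on $\mathcal U$ whose number of distinct values has logarithm $\lesssim\theta^{-2}$. We write $U_{\mathcal I}$ for the rows of $U$ indexed by $\mathcal I$.

### B. Upper bound for a smoothed cost

The next lemma is the central estimate.

**Lemma 6.** *Let $0<\delta\le1$, and let $\mathcal I$ be a selection at scale $\delta$ with $|\mathcal I(u)|\le M'$, where $1\le M'\le M$. Let $\chi:\mathbb R\to[-\delta,\delta]$ be measurable, and put $\psi(t,s)=\mathbb E\chi(t+sg)$. Then $X(u)=\sum_{n\in\mathcal I(u)}\psi((Ux)_n,\delta)$ satisfies*

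$$
\mathbb E\max_{u\in\mathcal U}|X(u)-\mathbb EX(u)|\lesssim\sqrt{mM'}.
$$

*Proof.* Since $|X|\le\delta M'$, we may assume $\delta^2>m/M'$. Differentiating the Gaussian density gives

$$
|\partial_t\psi|\le\delta/s,\qquad|\partial_t^2\psi|+|\partial_t\partial_s\psi|\le c\delta/s^2. \tag{4}
$$

Set $p=1/\log(eM)$, $\eta=p/20$, and $a_j=2\sqrt m\,2^{-pj/2}$. Let $J\lesssim1$ be the first index with $a_J\le1$. Define

$$
s_n(u,S)=\sqrt{\sigma_n^2(u,S)+\delta^2},\qquad W(u,S)=\operatorname{diag}\big(s_n(u,S)^{1-p}\big)_{n\in\mathcal I(u)}.
$$

Since $M^{-1/2}\le s_n\le\sqrt2$, we have $\frac12\le s_n^p\le2$.

*Step 1: a tree of covariance matrices.* We construct nested partitions of $\mathcal U$ at depths $0,\dots,J$. Each cell at depth $j$ carries a matrix $0\preceq S\preceq C$ such that

$$
\|W(u,S)^{-1}U_{\mathcal I}S^{1/2}\|\le a_j\quad\text{for every }u\text{ in the cell}. \tag{5}
$$

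At depth zero, group filters by $\mathcal I(u)$ and take $S=C$. Then (5) follows from (3).

Use Lemma 5 to split a cell at depth $j<J$ into children within which

$$
\|U-V\|\le\eta\delta a_j,\qquad\max_n|\sigma_n(u,S)-\sigma_n(v,S)|\le\eta\delta. \tag{6}
$$

Choose a representative $v$ of a child, and put $E=W(v,S)^{-1}V_{\mathcal I}S^{1/2}$. Let $Q$ project onto the right singular vectors of $E$ whose singular values exceed $a_j/2$. The rows of $E$ have norm at most $2$, so $\operatorname{rank}Q\le16M'/a_j^2$. Give the child the matrix

$$
S'=S^{1/2}(I-Q/2)^2S^{1/2}.
$$

Then $S/4\preceq S'\preceq S$ and $\|E(I-Q/2)\|\le a_j/2$. For $u$ in the child, (6) and $W\succeq\delta I$ give

$$
\|W(v,S)^{-1}U_{\mathcal I}S'^{1/2}\|\le(\tfrac12+\eta)a_j,\qquad s_n(u,S')\ge\tfrac{1-\eta}2s_n(v,S). \tag{7}
$$

It follows that

$$
\|W(u,S')^{-1}U_{\mathcal I}S'^{1/2}\|\le2^{-p}\frac{1+2\eta}{1-\eta}a_j\le a_{j+1}.
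$$

This proves (5) at depth $j+1$. The exponent $1-p$ in $W$ is what produces the contraction.

Let $q_j$ be $2$ plus the logarithm of the number of cells at depth $j+1$. Sum the bounds of Lemma 5 over depths $0,\dots,j$, using $R\le m$ and $a_j^2\le4m$. Likewise sum $\operatorname{tr}(S-S')\le\operatorname{rank}Q$ along a branch. For every matrix $S'$ at depth $j+1$, this gives

$$
q_j\lesssim\frac{m}{\delta^2a_j^2}\le\frac{M'}{a_j^2},\qquad\operatorname{tr}(C-S')\lesssim\frac{M'}{a_j^2}. \tag{8}
$$

*Step 2: a martingale along each branch.* On an enlarged probability space, attach a vector $\mu$ to each cell, starting with $\mu=0$ at depth zero. For a child, consider independent vectors $z\sim\mathcal N(0,S-S')$ and $z'\sim\mathcal N(0,S')$. Draw $\mu'-\mu$ from the conditional law of $z$ given $z+z'=x-\mu$. By induction, $\mu$, $\mu'-\mu$, and $x-\mu'$ are independent centered Gaussian vectors with covariances $C-S$, $S-S'$, and $S'$.

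If the cell containing $u$ at depth $j$ carries $(\mu,S)$, put

$$
X_j(u)=\sum_{n\in\mathcal I}\psi\big((U\mu)_n,s_n(u,S)\big).
$$

Then $X_0(u)=\mathbb EX(u)$. Also, $X_j(u)$ is the conditional expectation given $\mu$ of $X(u)$, and of $X_{j+1}(u)$ when $j<J$.

*Step 3: one martingale increment.* Fix a child at depth $j+1$ and write $q=q_j$. Represent $\mu'=\mu+Bg$ with $B=(S-S')^{1/2}$. The gradient of $X_{j+1}(u)$ with respect to $g$ is

$$
\xi(u)=BU_{\mathcal I}^Tb(u),\qquad b_n(u)=\partial_t\psi\big((U\mu')_n,s_n(u,S')\big).
$$

Pisier's inequality [21, Thm. 2.2] states that $\mathbb E\Phi(f(g)-\mathbb Ef(g))\le\mathbb E\Phi(\frac\pi2f'(g)g')$ for smooth vector-valued $f$, convex $\Phi$, and an independent copy $g'$ of $g$. Apply it conditionally on $\mu$. With maxima over the child, it gives

$$
\big\|\max_u|X_{j+1}(u)-X_j(u)|\big\|_{L^q}\le\frac\pi2\big\|\max_u|\langle\xi(u),g'\rangle|\big\|_{L^q}. \tag{9}
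$$

Put $w_n=s_n(v,S)\ge\delta$, where $v$ is the representative. For $u$ in the child, (5)–(7) and $B^2\preceq S$ imply

$$
s_n(u,S')\ge w_n/3,\qquad\|BU_{\mathcal I}^Tz\|\le3a_j\|w\odot z\|\quad\text{for all }z.
$$

By (4), $|b_n(u)|\le\min\{1,3\delta/w_n\}$. Hence $\|\xi(u)\|\le r:=9a_j\delta\sqrt{M'}$. For $u,u'$ in the child, (4) also gives

$$
w_n|b_n(u)-b_n(u')|\le c\,|((U-U')\mu')_n|+c\,|\sigma_n(u,S')-\sigma_n(u',S')|.
$$

Writing $\xi(u)-\xi(u')=B(U-U')_{\mathcal I}^Tb(u)+BU_{\mathcal I}'^T(b(u)-b(u'))$, we obtain

$$
\begin{aligned}
\|\xi(u)-\xi(u')\|\le{}&\big(\sqrt{M'}+ca_j\|\mu'\|\big)\|U-U'\|\\
&+ca_j\sqrt{M'}\max_n|\sigma_n(u,S')-\sigma_n(u',S')|.
\end{aligned}
$$

By Lemma 5, the Euclidean covering numbers $n(\epsilon)$ of the set $\{\xi(u)\}$ satisfy

$$
\log n(\epsilon)\lesssim H^2/\epsilon^2,\qquad H=\sqrt{mM'}+a_j\sqrt R\,\|\mu'\|.
$$

Condition on $\mu'$. Dudley's entropy bound [20, Ch. 11], stopped at scale $M^{-1/2}$, and Gaussian concentration bound the conditional $L^q$ norm on the right of (9) by

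$$
c\Big(1+\int_{M^{-1/2}}^{18M}\sqrt{\log n(\epsilon)}\,d\epsilon+\sqrt q\,r\Big)\lesssim H+\sqrt q\,r.
$$

Here we used $r\le18M$. By (8), $\sqrt q\,r\lesssim\sqrt{mM'}$ and

$$
\big\|\,\|\mu'\|\,\big\|_{L^q}\le\sqrt{\operatorname{tr}(C-S')}+c\sqrt q\lesssim\sqrt{M'}/a_j.
$$

Thus (9) is $\lesssim\sqrt{mM'}$. There are at most $e^q$ cells at depth $j+1$, so maximizing over them costs at most a factor $e$. Therefore $\mathbb E\max_{\mathcal U}|X_{j+1}-X_j|\lesssim\sqrt{mM'}$.

*Step 4: the remainder.* At depth $J$, (5) gives $\|U_{\mathcal I}S^{1/2}\|\le2$. Given $\mu$, the variable $X(u)$ is a $2\sqrt{M'}$-Lipschitz function of a standard Gaussian vector, with mean $X_J(u)$. A union bound over $\mathcal U$ gives $\mathbb E\max_{\mathcal U}|X-X_J|\lesssim\sqrt{RM'}$. Adding the $J$ increments proves the lemma. ∎

### C. Upper bound for large responses

**Lemma 7.** *Let $\mathcal I$ be a selection at scale $\theta\le1$ such that $\sigma_n(u,C)\le\theta$ for $n\in\mathcal I(u)$. There is $1\le T\lesssim1$ such that*

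$$
\mathbb E\max_{u\in\mathcal U}\sum_{n\in\mathcal I(u)}(Ux)_n^2\,\mathbf 1\{|(Ux)_n|>T\theta\}\lesssim m.
$$

*Proof.* Put $\lambda_j=2^{-j}\theta\sqrt m$, and let $J\ge0$ be the first index with $\lambda_J\le1$. For $0\le j\le J$, Lemma 5(a) provides representatives $u_j\in\mathcal U$ with $\mathcal I(u_j)=\mathcal I(u)$ and $\|U-U_j\|\le\lambda_j$. The logarithm of their number is $\lesssim m/\lambda_j^2$. Set $u_{-1}=0$ and $u_{J+1}=u$.

Each matrix $E_j=(U_j-U_{j-1})_{\mathcal I}C^{1/2}$, for $0\le j\le J+1$, has row norms at most $2\theta$ and spectral norm at most $3\lambda_j$. For $j=0$, the latter follows from (3). The logarithm of the number of possible $E_j$ is $\lesssim m/\lambda_j^2$.

Let $T_0=4\sqrt{\log(2M)}$. The distance from $E_jg$ to the cube $[-T_0\theta,T_0\theta]^{\mathcal I}$ has second moment at most $1$ and is $3\lambda_j$-Lipschitz in $g$. Its maximum over all possible $E_j$ therefore has second moment $\lesssim m$.

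Write $x=C^{1/2}g$, so that $U_{\mathcal I}x=\sum_jE_jg$, and put $T=2(J+2)T_0$. The triangle inequality gives

$$
\mathbb E\max_u\sum_{n\in\mathcal I(u)}\big(|(Ux)_n|-T\theta/2\big)_+^2\lesssim m.
$$

Finally, $t^2\mathbf 1\{|t|>T\theta\}\le4(|t|-T\theta/2)_+^2$. ∎

### D. Upper bound for one filter

Write $\phi_\tau(t)=\min\{t^2,\tau^2\}$.

**Lemma 8.** *There is a random variable $\zeta$ with $\mathbb E\zeta\lesssim1$ such that, for all $\|u\|\le1$ and $\tau\in2^{\mathbb Z}$,*

$$
\Big|\sum_n\big[\phi_\tau((Ux)_n)-\mathbb E\phi_\tau((Ux)_n)\big]\Big|\le\zeta\Big(\sqrt{m\operatorname{tr}(UCU^T)}+m\Big).
$$

*Proof.* Moving $u$ to its nearest point in $\mathcal U$ changes $\sum_n\phi_\tau((Ux)_n)$ by at most $2R\|x\|^2/M$, whose mean is at most $2m$. It changes $\sqrt{\operatorname{tr}(UCU^T)}$ by at most $1$. So it suffices to treat $\mathcal U$.

First take a selection as in Lemma 7, with $|\mathcal I(u)|\le M'$. We claim that

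$$
\mathbb E\sup_{u,\tau}\Big|\sum_{n\in\mathcal I(u)}\big[\phi_\tau((Ux)_n)-\mathbb E\phi_\tau((Ux)_n)\big]\Big|\lesssim\theta\sqrt{mM'}+m. \tag{10}
$$

By Lemma 7, every threshold above $T\theta$ may be replaced by $T\theta$. Thresholds below $M^{-1/2}$ contribute at most $1$. The number of remaining thresholds is $\lesssim1$, so we may fix one.

The function $\phi=\phi_\tau$ is $2T\theta$-Lipschitz and bounded by $T^2\theta^2$. Let $\mathsf H_sf(t)=\mathbb Ef(t+sg)$, $\delta_k=2^{-k}\theta$, and $k_0=\lceil\log_2M\rceil$. Since $\mathsf H_s\mathsf H_{\sqrt3s}=\mathsf H_{2s}$,

$$
\phi=\mathsf H_\theta\phi+\sum_{k=1}^{k_0}\mathsf H_{\delta_k}\big(\phi-\mathsf H_{\sqrt3\delta_k}\phi\big)+\big(\phi-\mathsf H_{\delta_{k_0}}\phi\big).
$$

The last term is bounded by $2T/M$. Each other term is $4T^2\theta$ times a function $\mathsf H_\delta\chi$ with $|\chi|\le\delta\le\theta$. Lemma 6 applies to each of them, and (10) follows.

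Next we sort pixels by response variance. Let $\theta_i=2^{-i}$, and let $i_0\ge0$ be the first index with $\theta_{i_0}\le\sqrt{m/M}$. For $0\le i\le i_0$, take the partition of Lemma 5(b) with $S=C$ and $\epsilon=\theta_i/2$. Let $\mathcal J_i(u)$ consist of those $n$ for which $\sigma_n(v,C)\le\theta_i$ throughout the cell containing $u$. Put $\mathcal J_{i_0+1}=\emptyset$ and

$$
\mathcal I_i=(\mathcal J_0\cap\dots\cap\mathcal J_i)\setminus\mathcal J_{i+1}.
$$

These sets partition the pixels, and $\mathcal I_i$ is a selection at scale $\theta_i$. On $\mathcal I_i(u)$ we have $\sigma_n(u,C)\le\theta_i$. If $i<i_0$, we also have $\sigma_n(u,C)\ge\theta_i/4$ there. Hence, for every $i$,

$$
\theta_i^2|\mathcal I_i(u)|\le16\operatorname{tr}(UCU^T)+m. \tag{11}
$$

For each $i$ and each $M'=2^{-k}M\ge1$ with $k\ge0$, use the selection that equals $\mathcal I_i(u)$ if $M'/2<|\mathcal I_i(u)|\le M'$ and is empty otherwise. Divide its supremum in (10) by $\theta_i\sqrt{mM'}+m$. The sum of these ratios has mean $\lesssim1$. By (11), a constant multiple of this sum serves as $\zeta$. ∎

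### E. Combined upper bound

Let $DD^T\preceq I/R$. Write each nonzero filter as $d_k=r_ku_k$, where $\frac12<\|u_k\|\le1$ and $\sqrt\alpha/r_k\in2^{\mathbb Z}$. Then

$$
\sum_kr_k^2\le4,\qquad\sum_kr_k^2\operatorname{tr}(U_kCU_k^T)=\sum_n\operatorname{tr}(D^TC_nD)\le\operatorname{tr}C.
$$

Sum Lemma 8 with weights $r_k^2$ and apply Cauchy–Schwarz. Undoing the normalization of $C$ and averaging over $C$ gives

$$
\begin{aligned}
M\,\mathbb E\sup\big|\hat F-\mathbb E[\hat F\mid C]\big|&\lesssim\mathbb E\Big[\sqrt{m\|C\|\operatorname{tr}C}+m\|C\|\Big]\\
&\le\nu\sqrt{\kappa mM}+\nu\kappa m.
\end{aligned}\tag{12}
$$

It remains to control the fluctuation of $C$. With fresh independent Gaussians $g_n$,

$$
M\,\mathbb E[\hat F\mid C]=\mathbb E_g\sum_{n,k}\min\{g_n^2d_k^TC_nd_k,\alpha\}.
$$

Within one class of positions, pooled across images, the $C_n$ are independent. Symmetrize in each class, move $\mathbb E_g$ outside the supremum, and apply Lemma 4 with $A_n=g_n^2C_n$. In every class, $a\le\|C\|\max_ng_n^2$, which has mean $\lesssim\kappa\nu$. The sum of the quantities $b$ over all classes has mean $\mathbb E\operatorname{tr}C\le\nu M$. Cauchy–Schwarz gives

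$$
M\,\mathbb E\sup\big|\mathbb E[\hat F\mid C]-F\big|\lesssim\nu\sqrt{\kappa mM}. \tag{13}
$$

If $\kappa m\le M$, then (12) and (13) prove (a). Otherwise (a) follows from $\mathbb E\Delta\le2\nu$, a consequence of (1).

### F. Lower bound

Scale so that $\kappa\nu=1$, and put $r=R/2$. Divide each image into blocks of length $m/2$, and each block into segments of length $3r$. Independently, each block is zero with probability $1-1/\kappa$, of type 0 with probability $(1-q)/\kappa$, and of type 1 with probability $q/\kappa$. Its segments are

$$
(g,0,0)\ \text{ for type 0},\qquad(g,\pm g,0)/\sqrt2\ \text{ for type 1},
$$

with a fresh $g\in\mathbb R^r$ and a fresh uniform sign in each segment. Conditioning on types and signs exhibits a local scale mixture with the required parameters. Its classes are the residues modulo $m$, since patches in one such class meet disjoint sets of blocks.

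Let $\Gamma(v)=\mathbb E(vg^2-\alpha_0)_+/c_0$, with $c_0$ chosen so that $\Gamma(1)=1$. Fix $\alpha_0$ large enough that $\Gamma(0.86)\le0.01$. For a unit vector $u\in\mathbb R^2$, define

$$
\gamma_0(u)=\sum_{i=1}^2\Gamma(u_i^2),\qquad
\gamma_1(u)=\sum_{i=1}^2\Gamma\Big(\frac{u_i^2}2\Big)+\frac12\sum_\pm\Gamma\Big(\frac{(u_1\pm u_2)^2}2\Big).
$$

Put $\gamma_q=(1-q)\gamma_0+q\gamma_1$ and $H(q)=\max_u\gamma_q(u)$. If $S$ is the conditional covariance of $(x_n,x_{n+r})$ at a uniformly random position $n$, then $\mathbb E\Gamma(u^TSu)=\gamma_q(u)/(3\kappa)$.

A patch consists of $r$ conditionally independent pairs of this form. For feasible $D$, write the restriction of $\sqrt R\,d_k$ to the $i$th pair as $\sqrt{w_{ki}}\,u_{ki}$ with $\|u_{ki}\|=1$. Then $\sum_iw_{ki}\le1$ and $\sum_{k,i}w_{ki}=R$. Since $\Gamma$ is convex and vanishes at zero, the gain under parameter $q$ satisfies

$$
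G_q(D)\le\frac{c_0}{3\kappa R}\sum_{k,i}w_{ki}\gamma_q(u_{ki})\le\frac{c_0}{3\kappa}H(q).
$$

Because $\gamma_q(u^\perp)=\gamma_q(u)$, equality is attained by using a maximizing basis $\{u,u^\perp\}$ in every pair. The gain is affine in $q$, so

$$
\mathcal E_{q+\epsilon}(D)+\mathcal E_{q-\epsilon}(D)\ge\frac{c_0}{3\kappa}\big[H(q+\epsilon)+H(q-\epsilon)-2H(q)\big]. \tag{14}
$$

We show that the convex function $H$ has a corner. We have $\gamma_0\le1$, $\gamma_1\le0.52$, and $H(q)\ge\max\{1-q,q/2\}\ge1/3$. Since $\cos^2(\pi/8)<0.86$, every unit vector has squared correlation at most $0.86$ with both axes or with both diagonals. Thus $\min\{\gamma_0,\gamma_1\}\le0.03$.

Consequently, every maximizer supplies a subgradient $\gamma_1-\gamma_0$ of $H$ with absolute value at least $0.3$. The preceding bounds force this subgradient to be negative at $q=1/2$ and positive at $q=3/4$. At some $q\in[1/2,3/4]$, the slope therefore jumps by at least $0.6$. There the bracket in (14) is at least $0.6\epsilon$ for $\epsilon\le1/8$.

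The data depend on $q$ only through $2M/m$ independent block labels. The divergence between the laws with parameters $q\pm\epsilon$ is thus at most $cM\epsilon^2/(\kappa m)$. Take $\epsilon$ to be a small constant times $\min\{1,\sqrt{\kappa m/M}\}$. Since $1/\kappa=\nu$, (2) and (14) prove (b).

## VII. Proof of Corollary 3

Abbreviate $A=A(D)$ and $\hat A=\hat A(D)$. Put $E=D^\star-D^\infty$ and $s=\sqrt R\,\sigma_{\min}(A)$. The polar decomposition gives $A=\sqrt R(AA^T)^{1/2}D^\infty$. Both updates are feasible and $\langle\hat A,E\rangle\ge0$, so

$$
\frac s2\|E\|_F^2\le\frac{\sqrt R}2\operatorname{tr}\big((AA^T)^{1/2}EE^T\big)=-\langle A,E\rangle\le\langle\hat A-A,E\rangle. \tag{15}
$$

The matrix $2\hat A$ is a subgradient of $\hat G$ at $D$. To see that $G$ is smooth, let $\Gamma(v)=\mathbb E(vg^2-\alpha)_+$ and $z=\sqrt{\alpha/v}$. Then $0\le\Gamma'\le1$ and

$$
0\le v\Gamma''(v)=z^3e^{-z^2/2}/\sqrt{2\pi}\le1/2.
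$$

The Hessian of $d\mapsto\Gamma(d^TC_nd)$ is therefore at most $4C_n$. Hence $\nabla G(D)=2A$, and $\nabla G$ is $4\|\bar\Lambda\|$-Lipschitz.

Letting the threshold tend to infinity in the definition of $\Delta$ shows that $|\hat G-G|\le2\Delta$ on matrices of norm at most $1/\sqrt R$. For $0<t\le1$ we have $\|D+tE\|\le3/\sqrt R$, so rescaling gives $|\hat G-G|\le18\Delta$ at $D+tE$. Therefore

$$
2t\langle\hat A,E\rangle\le\hat G(D+tE)-\hat G(D)\le2t\langle A,E\rangle+2t^2\|\bar\Lambda\|\|E\|_F^2+20\Delta .
$$

Cauchy–Schwarz gives $s\le\|A\|_F\le\|\bar\Lambda\|$, so we may take $t=s/(4\|\bar\Lambda\|)$. Combining with (15) yields $\|E\|_F^2\le160\|\bar\Lambda\|\Delta/s^2$.
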